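# THE LIMITS OF POSTERIOR CONSISTENCY FOR ADAPTIVE PÓLYA TREES WITH GROWING PSEUDO-COUNTS

Claude

*Autonomous unpublished manuscript*

Ma's adaptive Pólya tree is known to be weakly consistent at bounded densities. We determine how far boundedness can be relaxed when the process bisects the unit cube in random directions, its pseudo-counts grow with the scale, and its stopping, selection and first-state transition probabilities are bounded below. Suppose the smallest pseudo-count $a_k$ at scale $k$ is the same in all directions and increases to infinity with $a_{k+1}/a_k\to1$, as for the customary rate $k^2$. Then the posterior is consistent in total variation at every density $f$ with $\int f\sqrt{\log^+f}<\infty$, including densities outside the Kullback–Leibler support of the prior. In two or more dimensions this condition is sharp: if $\sqrt{\log}$ is replaced by any function of smaller order, even weak consistency fails. It also fails at a Baire-generic density. If instead $a_{k+1}/a_k$ has a finite limit greater than one, the posterior is consistent at every density. A last example, with direction-dependent pseudo-counts, shows that Ma's theorem in its full generality admits no integrability condition of smaller order than finite entropy.

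*AMS subject classifications:* Primary 62G20; secondary 62G07, 62F15.

*Keywords and phrases:* Pólya tree, randomized partition, posterior inconsistency, infinite entropy, Bayesian nonparametrics.

## 1. Introduction

Freedman [6] introduced tail-free priors to obtain posteriors that converge to the truth whatever the truth may be. The Pólya tree (PT) inherits this property in the weak topology, because what it learns at coarse scales is unaffected by the behavior of the data at fine scales. The adaptive Pólya tree (APT) of Ma [10] gives up this separation in exchange for flexibility. Its hidden shrinkage states and its partition are inferred from all scales at once.

Theorem 6 of [10] establishes weak consistency of the APT when the true density is bounded relative to the base measure. One might suspect that boundedness is only a convenience of the proof. The following calculation suggests that some restriction is needed, and indicates which one.

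**Example 1.** Take a step density on the unit square under which $x_2$ is not uniform. Cut the square into $2^k$ vertical slabs, and move a fraction $\varepsilon$ of the mass of each slab into a vertical tooth of relative width $2^{-m}$. Let the pseudo-counts be $a_k=k^2$, with $k$ much larger than $m$, and choose the sample size so that a slab holds about $a_k$ observations.

A division with counts $u,v\lesssim a_k$ raises the log marginal likelihood by an amount of order $(u-v)^2/a_k$. Following one tooth through $m$ levels therefore earns about $\varepsilon^2ma_k$. Dividing $x_2$ beforehand cuts the tooth in two and forfeits a fixed fraction of this amount, while earning only $O(a_k)$ per slab. So when $\varepsilon\sqrt m$ is large, the posterior postpones dividing $x_2$ until too few observations remain to overcome the shrinkage. The teeth contribute about $\varepsilon\sqrt m$ to $\int f\sqrt{\log^+f}$.

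We prove that this heuristic locates the exact boundary. We work on $[0,1)^d$ with midpoint divisions, under conditions (C1) and (C2) of Section 2.1. These bound certain prior probabilities from below, and require the smallest pseudo-count to satisfy $a_k\uparrow\infty$ and $a_{k+1}/a_k\to b<\infty$. When $a_k$ is shared by all directions, the results are as follows.

- If $b=1$ and $d\ge2$, consistency holds in total variation whenever $\int f\sqrt{\log^+f}<\infty$ (Theorem 1). For every $\psi=o(\sqrt{\log})$, weak consistency fails at some $f$ with $\int f\psi(f)<\infty$ (Theorem 2).
- If $b>1$ or $d=1$, consistency holds in total variation at every density (Theorem 1).

Thus the threshold is the same for all polynomial rates, all numbers of states and all $d\geq 2$, and it disappears under the stronger exponential shrinkage. For a prior with different rates in two directions, the threshold for weak consistency moves to $\int f\log^+f<\infty$ (Theorem 3). All priors in our counterexamples satisfy the hypotheses on the prior in [10, Theorem 6].

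We do not treat processes with a state whose pseudo-counts stay bounded. The three rate functions suggested in [10] have such a first state. Our results cover the polynomial and exponential ones when that state is omitted.

Section 2 reduces the posterior to an optimization over trees and proves consistency. Section 3 constructs the counterexamples, and Section 4 contains some remarks.

We end with earlier work. The boundedness assumption also appears for the optional Pólya tree [14, Theorem 4] and for the later fixed-partition APT [11, Theorem 6]. For the ordinary PT, Lavine [9] placed densities of finite entropy in the Kullback–Leibler support, and [2, 13] obtained Hellinger consistency there under sufficiently fast growth of the pseudo-counts. More recent theory concerns rates at univariate Hölder densities [4], recovery of trees and states [1], and trees of random depth [3].

Freedman and Diaconis [8] showed that mixtures of tail-free priors on the integers can be inconsistent. Our use of widely separated sample sizes and of Baire category follows ideas in [6, 7, 8]. Our optimization is the maximizing version of the recursions in [10, 14], and resembles that of dyadic CART [5]. To our knowledge, the threshold $L\sqrt{\log L}$ is new, as is the inconsistency of these randomized-partition priors at absolutely continuous distributions.

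## 2. Method

### 2.1. The process and the standing conditions

Let $\Omega=[0,1)^d$, with Lebesgue measure $\mu$ as the base measure. A *region* is a dyadic rectangle, and it has *level* $k$ if its volume is $2^{-k}$.

A region $A$ whose parent is in state $s$ enters state $t\in\{1,\dots,T,\infty\}$ with probability $\rho_{s,t}(A)$. For $\Omega$ we use the row $s=1$. In state $\infty$ the process stops, and $Q$ is uniform on $A$. Otherwise, with probability $\lambda_j(A,t)$, the region is bisected in direction $j$ into $A_1^j$ and $A_2^j$. The first child receives a fraction
$$Y_A\sim\mathrm{Beta}(\alpha_j(k,t),\alpha_j(k,t))$$
of the mass of $A$, where $k$ is the level of $A$. We assume the following throughout.

**(C1)** For some $\delta>0$, all the probabilities $\rho_{1,t}(A)$, $\rho_{s,\infty}(A)$ and $\lambda_j(A,t)$ are at least $\delta$.

**(C2)** We have $\alpha_j(k,t)\ge\alpha_j(k,1)\ge\alpha_1(k,1)=:a_k>0$. The sequence $a_k$ is nondecreasing, tends to infinity, and satisfies $a_{k+1}/a_k\to b\in[1,\infty)$.

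**Definition 1.** The process is *balanced* if $\alpha_j(k,1)=a_k$ for all $j$ and $k$.

The default selection and transition probabilities of [10], decelerating or not, satisfy (C1) when the initial state probabilities are positive. The specification $\alpha_j(k,t)=c\,h(k,t)/2$ used there is balanced.

We use three facts from [10, Theorems 1, 3 and 4].

- The finite-level measures converge in total variation to a measure $Q$ that is carried by the stopped regions and has a density $q$.
- The prior mean of $q$ is $1$.
- Given the data and all states and directions, the $Y_A$ are independent $\mathrm{Beta}(a+u,a+v)$ variables. Here $a$ is the pseudo-count used on $A$, and $u,v$ are the numbers of observations in its children.

The data $\mathbf x=(X_1,\dots,X_n)$ are i.i.d. from a law $P$ with density $f$, and $n(A)$ is the number of them in $A$. *Consistency in total variation* means that $E(\|q-f\|_1\mid\mathbf x)\to0$ almost surely. The *$K$-grid* consists of the dyadic cubes of side $2^{-K}$, and $f_K$ is obtained by averaging $f$ over these cubes.

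### 2.2. The posterior as an optimization over trees

Relative to the uniform likelihood, one division contributes the factor
$$\ell_a(u,v)=2^{u+v}B(a+u,a+v)/B(a,a)$$
to the marginal likelihood. We approximate its logarithm by the *gain*
$$G_a(u,v)=\max_{|y|<1}\{(a+u)\log(1+y)+(a+v)\log(1-y)\},$$
and put $G_0=\lim_{a\downarrow0}G_a$.

**Lemma 1.** *Let $a>0$, $u,v,u',v'\ge0$ and $\nu=u+v$.*

(i) *$G_a$ is nonincreasing in $a$, and $G_0(u,v)-G_a(u,v)\le\sqrt{2a\nu}$.*

(ii) $\dfrac{(u-v)^2}{2(2a+\nu)}\le G_a(u,v)\le\min\Big\{\dfrac{(u-v)^2}{4a},\,|u-v|\Big\}$.

(iii) $G_a(2u,2v)\ge\Big(2+\dfrac a{2a+\nu}\Big)G_a(u,v)$.

(iv) *$|G_a(u,v)-G_a(u',v')|\le3\sqrt{s(|u-u'|+|v-v'|)}$, where $s=u+v+u'+v'$.*

(v) *For integers $u,v$, we have $\log\ell_a(u,v)\le\nu(\nu-1)/(4a)$. Also $|\log\ell_a(u,v)-G_a(u,v)|\le C\log(2+\nu)$, uniformly in $a\ge a_0$.*

**Proof.** The maximum is attained at $z=(u-v)/(2a+\nu)$. Hence $\partial_aG_a=\log(1-z^2)$, and $1-z^2\ge2a/(2a+\nu)$. So $0\le-\partial_aG_a\le\sqrt{\nu/(2a)}$, which integrates to (i).

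The ratio $G_a/(2a+\nu)$ equals $\frac12\{(1+z)\log(1+z)+(1-z)\log(1-z)\}$, which lies in $[z^2/2,z^2]$. Also, the function being maximized is at most $(u-v)y-ay^2$. These two facts give (ii). Taking $y=z$ in the definition of $G_a(2u,2v)$ gives the lower bound $2G_a(u,v)+az^2$, and (iii) follows.

For (iv), change one argument at a time. Along the way $u/s\le1+z\le2$, so $|\partial_uG_a|=|\log(1+z)|\le\sqrt{s/u}$. The first change is therefore at most $2\sqrt{s|u-u'|}$, and the second is bounded in the same way.

Finally, $\ell_a(u,v)\le\ell_a(\nu,0)=\prod_{i<\nu}(2a+2i)/(2a+i)$, which gives the first part of (v). The second follows from $\log\Gamma(x)=(x-\frac12)\log x-x+O(1)$ for $x\ge a_0$. ∎

The important level is the one where typical counts fall to the size of the pseudo-counts. Define
$$k_n=\min\{k:2^ka_k\ge n\},\qquad N=n2^{-k_n},\qquad L=\max\{k:n2^{-k}\ge\sqrt{\log N}\}.$$
By (C2),
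$$a_{k_n-1}/2<N\le a_{k_n},\qquad a_{k_n+i}\asymp N\ \text{ for each fixed integer }i.\tag{2.1}$$
Moreover $N\to\infty$, $2^L=o(n)$, and $L-k_n\to\infty$. For large $n$ we have $L-k_n\le\log_2N$ and $2^{k_n}\ge n^c$, for some $c>0$.

A *tree* $\tau$ is a possible realization of the states and directions at levels less than $L$. Its nodes are split nodes, stopped nodes, and nodes of level $L$. For $j\le L$, let $\mathcal P_j(\tau)$ consist of its level-$j$ nodes and the nodes stopped earlier. We call any such partition a *dyadic partition of depth at most $j$*. There are at most $(d+1)^{2^j}$ of them. We write $\hat f_{\mathcal P}$ for the histogram of the data on $\mathcal P$, and $\hat f_j$ when $\mathcal P=\mathcal P_j(\tau)$.

Let $Z(A,t)$ be the marginal likelihood of the data within $A$, given state $t$ on $A$, divided by their uniform likelihood. It is a prior average of products of factors $\ell$, and $Z(A,\infty)=1$. It is finite because, almost surely, no two observations share a coordinate. Put $\Phi(A,s)=\sum_t\rho_{s,t}(A)Z(A,t)$.

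Define the *value* of a level-$L$ region to be $V(A)=\log\max_tZ(A,t)$. By (C1),
$$\Phi(A,s)\le e^{V(A)}\le\Phi(A,1)/\delta.\tag{2.2}$$
At a level $k<L$, put
$$V(A)=\max_j\big\{G_{\alpha_j(k,1)}(n(A_1^j),n(A_2^j))+V(A_1^j)+V(A_2^j)\big\}.$$
Values are nonnegative, and $V(A)\ge V(B)$ whenever $B\subset A$.

For a split node $B$ of $\tau$, with children $B_1,B_2$, let $G(B)$ be its gain under the pseudo-count that $\tau$ assigns to it. The *score* $S(\tau)$ is the sum of these gains and of the values of the level-$L$ nodes. The *regret* $R(\tau)=V(\Omega)-S(\tau)$ telescopes:
$$R(\tau)=\sum_{B\text{ split}}R(B)+\sum_{B\text{ stopped}}V(B),\tag{2.3}$$
where $R(B)=V(B)-G(B)-V(B_1)-V(B_2)\ge0$.

**Lemma 2.** *There is a deterministic sequence $e_n=o(n)$ such that the posterior probability of $\{R(\tau)>e_n\}$ is at most $1/n$.*

**Proof.** The unnormalized posterior weight of $\tau$ is its prior probability $\pi(\tau)$, times the factors $\ell$ at its split nodes, times the factors $\Phi$ at its level-$L$ nodes. By Lemma 1(v), (2.2) and concavity of the logarithm, this weight is at most $\pi(\tau)e^{S(\tau)+E_n}$, where
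$$E_n=C\sum_{j\le L}2^j\log(2+n2^{-j})=o(n).$$
The tree that stays in state 1 and follows the maximizing directions has score $V(\Omega)$ and prior probability at least $\delta^{2^{L+1}}$. By Lemma 1(v) and (2.2), its weight is at least $e^{V(\Omega)-E_n}$ if $C$ is large enough. Take $e_n=2E_n+\log n$. ∎

From now on a tree is called *near-optimal* if $R(\tau)\le e_n$.

**Lemma 3.** *For any $f$, with probability at least $1-n^{-2}$, every $j\le L$ and every dyadic partition $\mathcal P$ of depth at most $j$ satisfy*
$$\sum_{A\in\mathcal P}|n(A)-nP(A)|\le C_d\sqrt{n(2^j+\log n)}.$$

**Proof.** The sum is twice the maximum of $n(U)-nP(U)$ over unions $U$ of cells. For each $j$ there are at most $(2d+2)^{2^j}$ such unions. Apply Hoeffding's inequality and a union bound. ∎

The bound is $o(n)$ uniformly in $j\le L$. Averaging over cells is an $L_1$ contraction, so on this event
$$\|\hat f_{\mathcal P}-f\|_1\le2\|h-f\|_1+o(1)\quad\text{for every }h\text{ constant on the cells of }\mathcal P.\tag{2.4}$$

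We next pass from trees to the measure $Q$. For a region $A$ that arises in the partition, put $D_A=\|Q(\cdot\mid A)-\mu(\cdot\mid A)\|_1$. Pinsker's inequality and the chain rule, applied at finite depth and then in the limit, give
$$D_A^2\le-\sum_B\mu(B\mid A)\log\{4Y_B(1-Y_B)\},$$
where $B$ ranges over all divided regions in $A$. If $Y\sim\mathrm{Beta}(a+u,a+v)$ with $a\ge2$, then
$$E\frac1{4Y(1-Y)}-1=\frac{(u-v)^2+2a+u+v-2}{4(a+u-1)(a+v-1)}\le\frac{(u-v)^2}{a^2}+\frac1a.$$
Write $a(B)$ for the pseudo-count on $B$ and $u_B,v_B$ for the counts in its children. Provided all $a(B)\ge2$, we obtain
$$E(D_A^2\mid\text{all states and directions},\mathbf x)\le\sum_B\mu(B\mid A)\Big\{\frac{(u_B-v_B)^2}{a(B)^2}+\frac1{a(B)}\Big\}.\tag{2.5}$$

**Lemma 4.** *Consider any sequence of data sets and near-optimal trees $\tau_n$.*

(a) *Let $\mathcal P$ be obtained by pruning $\tau_n$ and have depth at most $k_n-w$, where $w\ge0$ may depend on $n$. Suppose the divisions leading to $\mathcal P$ use only directions $j$ with $\alpha_j(k,1)=a_k$ for all $k$. Then*
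$$E\Big(\sum_{A\in\mathcal P}|Q(A)-n(A)/n|\ \Big|\ \tau_n,\mathbf x\Big)\le4\cdot2^{-w/4}+o(1).$$

(b) *Suppose the process is balanced, and $p$ is a density with $\|\hat f_{k_n+i}-p\|_1\to0$ for every fixed integer $i$. Then $E(\|q-p\|_1\mid\tau_n,\mathbf x)\to0$.*

**Proof.** (a) Consider the Kullback–Leibler divergence of the empirical measure from $Q$, both restricted to $\mathcal P$. By the chain rule, $n$ times this divergence is
$$\sum_B\{G_0(u_B,v_B)-u_B\log(2Y_B)-v_B\log(2-2Y_B)\},$$
summed over the divisions leading to $\mathcal P$. Since $\log x-1/x\le\Gamma'(x)/\Gamma(x)\le\log x$, each term has mean at most $G_0(u_B,v_B)-G(B)+2$. At level $k$, Lemma 1(i) and the definition of $V$ bound this by $\sqrt{2a_kn(B)}+R(B)+2$.

By Cauchy–Schwarz and (2.1), the square roots at a level $k<k_n$ sum to at most $2n2^{(k-k_n)/2}$. The mean divergence is therefore at most $5\cdot2^{-w/2}+o(1)$. Pinsker's inequality gives (a).

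(b) Fix $w\ge0$ and $H>0$, and let $\mathcal P=\mathcal P_{k_n-w}(\tau_n)$. Then
$$\|q-\hat f_{\mathcal P}\|_1\le\sum_{A\in\mathcal P}|Q(A)-n(A)/n|+\sum_{A\in\mathcal P}\frac{n(A)}nD_A.$$
Part (a) controls the first sum. In the second, stopped cells contribute nothing, and cells on which $\hat f_{\mathcal P}>H$ contribute at most $2\sup_{\mu(U)\le1/H}\int_Up+o(1)$. The remaining cells form a family $\mathcal C$. They have $n(A)\le2^wHN$, and they contribute at most $H(\sum_{\mathcal C}\mu(A)D_A^2)^{1/2}$.

Let $\Delta_j=n^{-1}\sum|u_B-v_B|$, summed over the divided regions of level $j$. Then $\Delta_j\le1$, and $\Delta_j=\|\hat f_{j+1}-\hat f_j\|_1$ for $j<L$. By (2.1) and (2.5), with expectations conditional on $(\tau_n,\mathbf x)$,
$$E\sum_{\mathcal C}\mu(A)D_A^2\le C_{w,H}\,E\Big\{\sum_{i\ge-w}2^{-i}\Delta_{k_n+i}+\frac1N\sum_B\mu(B)\Big\},$$
where $B$ ranges over the divided regions of level at least $k_n-w$. The first term tends to zero by dominated convergence.

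In $\sum_B\mu(B)$, levels less than $L$ contribute at most $w+\log_2N$. Nonempty regions of level at least $L$ contribute at most $2n2^{-L}\le4\sqrt{\log N}$. Within an empty region the posterior follows the prior, so the empty regions of level at least $L$ contribute at most $1/\delta$ in expectation. Thus the second term also tends to zero. Now let $H$ and $w$ tend to infinity. ∎

### 2.3. Posterior consistency

The argument has two ingredients. First, in most of the cube little likelihood can be gained far below level $k_n$. Second, near level $k_n$ it is strictly wasteful to divide a side that is already very short.

For a region $A$ of level at most $k_n$ and $m\ge1$, let
$$\Gamma_m(A)=\sup\ \sum_{i\ge m}\ \sum_{B\text{ of level }k_n+i}\frac{n(B)(n(B)-1)}{a_{k_n+i}}.$$
The supremum is over recursive bisections of $A$ of unlimited depth, and $B$ ranges over their nodes.

**Lemma 5.** *Suppose $\int f\sqrt{\log^+f}<\infty$ or $b>1$. For each $w\ge0$ and $\eta>0$ there is an $m$ with the following property. Almost surely, for all large $n$ and every tree, the nodes of level $k_n-w$ with $\Gamma_m(A)>\eta N$ have total volume at most $\eta$.*

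**Proof.** Each node in question has volume $2^wN/n$. Hence those with $n(A)>2^wN/\eta$ have total volume at most $\eta$. If $b>b_1>1$, then $\Gamma_m(A)\le Cb_1^{-m}n(A)^2/N$ for large $n$. This settles the case $b>1$.

Now assume the integrability condition. At level $k_n+i$, call an observation $X$ *light* if $f(X)\le2^{i/4}$, and *heavy* otherwise. If $B$ has $l(B)$ light and $h(B)$ heavy observations, then
$$n(B)(n(B)-1)\le4l(B)(l(B)-1)+2h(B)^2.$$
Let $W(A)$ be the sum of $l(B)(l(B)-1)$ over *all* regions $B\subset A$ of level at least $k_n+m$. Put
$$\phi_m(x)=\big(\#\{i\ge m:f(x)>2^{i/4}\}\big)^{1/2}.$$
Since $a_{k_n+i}\ge N$, Minkowski's inequality in the index $i$ gives
$$N\,\Gamma_m(A)\le4W(A)+2\Big(\sum_{X\in A}\phi_m(X)\Big)^2.\tag{2.6}$$

We have $\phi_m\le2\sqrt{\log_2^+f}\,1\{f>2^{m/4}\}$, so $\int f\phi_m\to0$ as $m\to\infty$. By the strong law, the nodes with $\sum_{X\in A}\phi_m(X)>N\sqrt\eta/2$ have total volume at most $2^{w+1}\eta^{-1/2}(\int f\phi_m+o(1))$, simultaneously for all trees. For large $m$ this is eventually less than $\eta/2$.

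To bound $W$, replace the sample size by an independent $\mathrm{Poisson}(2n)$ variable. This can only increase $W$, except on an event of probability $e^{-cn}$. It also makes the values of $W$ on disjoint regions independent.

A light count at level $k_n+i$ is now Poisson with mean at most $2N2^{-3i/4}$. Also, $A$ contains at most $(w+i+1)^d2^{w+i}$ regions of that level. Hence
$$EW(A)\le2^{w+2}N^2\sum_{i\ge m}(w+i+1)^d2^{-i/2}.$$
So $W(A)>\eta N^2/8$ with probability at most $p_m$, where $p_m\to0$ and $p_m$ depends on neither $n$ nor $A$.

Write $M=2^{k_n-w}$. The probability that some tree has at least $\eta M/2$ such nodes is at most $(2d+2)^Mp_m^{\eta M/2}$. For large $m$ this is at most $2^{-M}$, which is summable in $n$. The Borel–Cantelli lemma and (2.6) complete the proof. ∎

**Lemma 6.** *Suppose the process is balanced and the hypothesis of Lemma 5 holds. For each $w\ge1$ and $\kappa,\eta>0$ there is a $K$ with the following property. Almost surely, for all large $n$ and every near-optimal tree, the nodes of level $k_n-w$ that*

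- *are divided by bisecting a side of length at most $2^{-K}$, and*
- *have a child of value greater than $\kappa N$*

*have total volume at most $4\eta$.*

**Proof.** Put $H=2^w/\eta$. By (2.1) there is $c\in(0,1/2]$ such that, for large $n$, we have $a_k/(2a_k+HN)\ge c$ whenever $k\ge k_n-w$. Let $\eta'=\min(\eta,c\kappa/12)$, and take $m$ from Lemma 5 with $\eta'$ in place of $\eta$. Choose $\xi>0$, and then $K$, so that
$$13\cdot2^{w+m}\sqrt{H\xi}+2\xi\le\eta',\qquad 2^w\|f-f_K\|_1<\xi\eta.$$

Let $e(A)$ be the maximum of $|n(B)-n\int_Bf_K|$ over regions $B\subset A$ of level at most $L$. Choose a maximizer in each node $A$ of level $k_n-w$. These maximizers are cells of a single dyadic partition, so Lemma 3 gives $\sum_Ae(A)\le n\|f-f_K\|_1+o(n)$. After discarding nodes of total volume at most $3\eta$, we may therefore assume
$$n(A)\le HN,\qquad\Gamma_m(A)\le\eta'N,\qquad e(A)\le\xi N.$$

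Let $A$ be a remaining node with the two listed properties, and let $A'$ be its child of larger value. Follow the maximizing directions below $A'$, and let $\mathcal B$ be the resulting split nodes of level less than $k_n+m$. There are fewer than $2^{w+m}$ of them. By Lemma 1(ii) and (v), the deeper gains and the level-$L$ values sum to at most $\Gamma_m(A)+n(A)(L-k_n)/N$. So for large $n$, the gains at $\mathcal B$ sum to at least $V(A')-2\eta'N$.

Let $\sigma$ be the affine map that stretches $A'$ onto $A$ in the direction of division. It carries $\mathcal B$ to a recursive bisection of $A$ and lowers each level by one. Within $A$, the function $f_K$ does not depend on the stretched coordinate. Hence $|n(\sigma B)-2n(B)|\le3\xi N$ for all regions $B\subset A'$ of level at most $L$.

By Lemma 1(i), (iv) and (iii), the state-1 gain at $\sigma B$ is at least $2+c$ times that at $B$, minus $13N\sqrt{H\xi}$. Therefore
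$$V(A)\ge(2+c)\{V(A')-2\eta'N\}-13\cdot2^{w+m}N\sqrt{H\xi}.$$
On the other hand, $G(A)\le2\xi N$ by Lemma 1(ii). It follows that
$$R(A)\ge V(A)-2\xi N-2V(A')\ge c\kappa N-6\eta'N\ge c\kappa N/2.$$
By (2.3) there are $o(n/N)$ such nodes, and their total volume is $o(1)$. ∎

**Theorem 1 (Consistency in total variation).** *The posterior of a balanced APT satisfying (C1) and (C2) is consistent in total variation at $f$ in each of the following cases:*

(a) *$\int f\sqrt{\log^+f}\,d\mu<\infty$;*

(b) *$b>1$;*

(c) *$d=1$.*

**Proof.** Work on the probability-one event on which the conclusion of Lemma 3 holds for all large $n$. In cases (a) and (b), require also the conclusion of Lemma 6 for all $w$ and all rational $\kappa,\eta$. Let $\tau_n$ be any near-optimal trees. By Lemmas 2 and 4(b), it suffices to prove that $\|\hat f_{k_n+i}-f\|_1\to0$ for each fixed $i$. By (2.4), the case $i=0$ implies the cases $i>0$. So fix $i=-w_0\le0$. We treat (a) and (b) first.

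*Step 1. Few nodes have a large value.* Fix a rational $\kappa>0$, and call a node of level $k_n-w_0$ *exceptional* if its value exceeds $\kappa N$. We claim that the exceptional nodes have total volume $o(1)$.

Given a rational $\eta>0$ and $w>w_0$, let $K_w$ be supplied by Lemma 6 with $\eta2^{w_0-w}$ in place of $\eta$. Call a sequence of directions $(j_w)_{w_0<w\le w_1}$ *admissible* if, for each $w$, fewer than $K_w$ of the indices $w'>w$ satisfy $j_{w'}=j_w$. Initial segments of admissible sequences are admissible. No infinite sequence has all its initial segments admissible, because some direction occurs in it infinitely often. By König's lemma, there is a $w_1$ for which no sequence is admissible.

For an exceptional node, let $j_w$ be the direction in which its ancestor of level $k_n-w$ is divided. By the choice of $w_1$, there is a $w\in(w_0,w_1]$ such that this direction was used at least $K_w$ times before reaching that ancestor. The ancestor thus bisects a side of length at most $2^{-K_w}$. By monotonicity of $V$, it has a child of value greater than $\kappa N$.

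Summing Lemma 6 over these finitely many $w$ bounds the exceptional volume by $4\eta$ for large $n$, which proves the claim. By integrability of $f$ and Lemma 3, the exceptional nodes also have empirical mass $o(1)$.

*Step 2. The density is nearly flat on the other cells.* Let $\mathcal P=\mathcal P_{k_n-w_0}(\tau_n)$. By (2.3), the values of its non-exceptional cells sum to at most $\kappa n+e_n$.

Fix $K$, and refine $\mathcal P$ to $\mathcal P'$ by bisecting sides longer than $2^{-K}$ until none remain. Each cell $A$ undergoes fewer than $2^{dK}$ divisions. They occur at levels $k\le k_n+dK$, where $a_k\le C_KN\le C_Kn\mu(A)$. The state-1 gain of each is at most $V(A)$, so by Lemma 1(ii) its counts satisfy
$$(u-v)^2\le2V(A)\{2C_Kn\mu(A)+n(A)\}.$$
A division changes the histogram by $|u-v|/n$ in $L_1$. Apply Cauchy–Schwarz on the non-exceptional cells and Step 1 on the others. This gives
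$$\|\hat f_{\mathcal P'}-\hat f_{\mathcal P}\|_1\le C_K'\sqrt\kappa+o(1).$$
By (2.4), $\|\hat f_{\mathcal P'}-f\|_1\le2\|f-f_K\|_1+o(1)$. Letting $\kappa\to0$ and then $K\to\infty$ proves (a) and (b).

If $d=1$, the cells of level $k_n-w_0$ need no refinement for large $n$. Step 2 then involves only cells stopped earlier, whose values sum to at most $e_n$. Step 1 is not needed, and (c) follows. ∎

Remark: Since $Eq=1$, we have $\int f\log^+q<\infty$ for almost every $q$ under the prior. If $f$ has infinite entropy, then $\int f\log(f/q)=\infty$ for almost every $q$. Theorem 1 therefore covers densities at which the prior-mass condition of Schwartz [12], used in [10, 14], fails.

## 3. Examples of inconsistency

In this section $d\ge2$ and $b=1$. We first make Example 1 rigorous.

A *step density* is a strictly positive density that is constant on the cubes of some $K$-grid. A *slab* is a region of the form $I\times[0,1)^{d-1}$. For a density $p$, let $p^{(j)}$ be its $j$th marginal density, viewed as a density on $\Omega$ that is uniform in the other coordinates.

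**Definition 2 (Comb).** Let $g$ be a step density on the $K$-grid, and let $k\ge K$, $m\ge1$ and $0<\varepsilon<1$. Let $F$ be the set on which the binary digits $k+1,\dots,k+m$ of $x_1$ all vanish. The *comb* over $g$ is the step density
$$g\cdot(1-\varepsilon+\varepsilon2^m1_F).$$

The comb is within $2\varepsilon$ of $g$ in $L_1$. It gives the same mass as $g$ to every region whose first side has length at least $2^{-k}$.

We let $k,m,\varepsilon$ depend on $n$, subject to
$$m\to\infty,\qquad2^m\le(\log N)^{1/4},\qquad a_{k_n+2m}/a_{k_n-m}\to1,\tag{3.1}$$
$$|k-k_n|\le m,\qquad\theta:=n\varepsilon2^{-k}/a_k\to0,\qquad\theta\varepsilon m\to\infty.\tag{3.2}$$
Because $b=1$, condition (3.1) holds whenever $m$ grows slowly enough. Together with $|k-k_n|\le m$, it implies that $a_k\asymp N$ and that $k+m\le L$ for large $n$.

**Lemma 7.** *Fix $g$, and draw $n$ observations from a comb over $g$ satisfying (3.1) and (3.2). There is a sequence $\beta_n\to0$ such that, with probability tending to one, every near-optimal tree has all the level-$k$ slabs among its nodes, apart from slabs of total volume at most $\beta_n$. The process need not be balanced.*

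**Proof.** Let $f$ denote the comb.

*Step 1. The level-$L$ values are negligible.* Fix a dyadic partition into regions of level $L$. On each cell $B$, independently draw a conditional distribution from the prior with parent state 1. Let $h$ equal its density relative to $\mu(\cdot\mid B)$ on $B$. By Fubini's theorem,
$$E_f\prod_B\Phi(B,1)=E\Big(\int fh\Big)^n\le E\exp\Big\{n\int f(h-1)\Big\}\le\prod_BEe^{yD_B},$$
where $y=n2^{-L}\sup f=O((\log N)^{3/4})$.

Inequality (2.5) with no data gives $ED_B^2\le1/(\delta N)$. Since $D_B\le2$, we get $Ee^{yD_B}\le1+e^{2y}(\delta N)^{-1/2}\le2$ for large $n$.

Now use Markov's inequality, a union bound over partitions, and (2.2). With probability tending to one, $\sum_BV(B)\le C2^L=o(n)$ for all these partitions. As $V\ge0$, the same bound holds for the level-$L$ nodes of every tree.

*Step 2. Counts can be replaced by their means.* Let $\bar S(\tau)$ be the sum of the gains of $\tau$, computed with $nP(\cdot)$ in place of $n(\cdot)$. By Lemma 1(iv), Cauchy–Schwarz and Lemma 3, this replacement changes the total gain at level $j$ by at most $Cn\{(2^j+\log n)/n\}^{1/4}$. These errors sum to $o(n)$ over $j<L$. Hence, with probability tending to one, $S(\tau)=\bar S(\tau)+o(n)$ uniformly in $\tau$.

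*Step 3. Missing slabs are costly.* Each division reads one binary digit. Under $f$, three groups of digits are independent:

- the first $K$ digits of all coordinates;
- the $m$ comb digits of $x_1$;
- all other digits, which are independent and fair.

Reading a digit of the third group contributes nothing to $\bar S$. By Lemma 1(ii), the first group contributes at most $dKn$.

Consider a node $B$ that reads digit $k+i+1$ of $x_1$, where $0\le i<m$. Its gain is zero unless the first $i$ comb digits vanish on $B$. If they do, let $B^\circ$ be the region obtained by dropping these $i$ constraints. Let $\gamma$ be the measure with density $g$. The mean counts in the children of $B$ satisfy
$$u-v=n\varepsilon\gamma(B^\circ),\qquad u+v=n\gamma(B^\circ)\{\varepsilon+(1-\varepsilon)2^{-i}\}.\tag{3.3}$$
Thus the gain at $B$ is at most $n^2\varepsilon^2\gamma(B^\circ)^2/(4a_k)$.

For fixed $i$ the sets $B^\circ$ are disjoint, and each lies in a level-$k$ slab $J$. So $\sum_{B^\circ\subset J}\gamma(B^\circ)^2\le\gamma(J)^2$. If $J$ is not a node of $\tau$, then each $B^\circ\subset J$ lies in one half of $J$, cut in a direction other than the first. In that case the bound improves by the factor $1-\min g/(2\max g)$.

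Put $\Lambda=n\theta\varepsilon m/4$ and $\Sigma=2^k\sum_J\gamma(J)^2$, so that $\Sigma\asymp1$. If the missing slabs have total volume $\beta$, then summing over $i$ gives
$$\bar S(\tau)\le dKn+\Lambda(\Sigma-c_g\beta),$$
where $c_g>0$ depends only on $g$.

Compare this with the tree $\tau^\circ$ that always divides $x_1$ in state 1. By (3.2), $\varepsilon m\to\infty$, so all but $o(m)$ of the indices $i$ satisfy $2^{-i}\le\varepsilon$. For these indices, (3.3) gives $u+v=O(\theta a_k)=o(a_k)$. By (3.1) and the lower bound in Lemma 1(ii),
$$\bar S(\tau^\circ)\ge(1-o(1))\Lambda\Sigma.$$
A near-optimal $\tau$ has $\bar S(\tau)\ge\bar S(\tau^\circ)-o(n)$. Since $\Lambda/n\to\infty$, this forces $\beta=o(1)$ uniformly. ∎

Below, $\psi:[0,\infty)\to[0,\infty)$ is continuous and nondecreasing. Given $g$, put $\psi_m=1+\psi(2^m\max g)$. A comb $f$ over $g$ is at most $g$ outside $F$, and it gives mass at most $\varepsilon+2^{-m}$ to $F$. Consequently
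$$\int f\psi(f)\le\int g\psi(g)+(\varepsilon+2^{-m})\psi_m.\tag{3.4}$$

**Theorem 2 (Sharpness of $L\sqrt{\log L}$).** *Consider a balanced APT satisfying (C1) and (C2), with $b=1$ and $d\ge2$.*

(a) *Let $\psi(t)=o(\sqrt{\log t})$, and let $g_0$ be any step density that does not depend on $x_1$. There are a density $f=f^{(1)}g_0$, bounded away from zero and satisfying $\int f\psi(f)<\infty$, and sample sizes $n_r\to\infty$ such that*
$$E\big(\|q-f^{(1)}\|_1\ \big|\ X_1,\dots,X_{n_r}\big)\to0\quad\text{almost surely}.$$
*In particular, if $g_0$ is not uniform, the posterior is not weakly consistent at $f$.*

(b) *For every $f$ in a dense $G_\delta$ subset of the densities, in the $L_1$ topology, and every coordinate $j$, the same convergence holds along some sequence of sample sizes with $f^{(j)}$ in place of $f^{(1)}$. The densities at which the posterior is weakly consistent form a meager set.*

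**Proof.** First fix an arbitrary step density $g$. Choose $m$ satisfying (3.1), and put
$$\varepsilon=(\psi_m\sqrt m)^{-1/2},\qquad k=k_n+\lfloor\log_2(\varepsilon\sqrt m)\rfloor.$$
Since $\psi_m=o(\sqrt m)$, we have $\varepsilon\psi_m\to0$ and $\varepsilon\sqrt m\to\infty$. Also $\theta\asymp m^{-1/2}$. Thus (3.2) holds, and $k-k_n\to\infty$. Call the resulting comb $f_{[n]}$.

For fixed $i$ and large $n$, the densities $f_{[n]}$ and $g$ have the same averages on the cells of $\mathcal P_{k_n+i}(\tau)$. These averages equal $g^{(1)}$ on slabs of level $k_n+i$, and they are bounded by $\max g$ elsewhere. By Lemmas 7 and 3, $\|\hat f_{k_n+i}-g^{(1)}\|_1\to0$ for each fixed $i$, uniformly over near-optimal trees and over data in an event of probability tending to one. Lemmas 2 and 4(b) then yield
$$E_{f_{[n]}}E\big(\|q-g^{(1)}\|_1\mid\mathbf x\big)\to0.\tag{3.5}$$
Moreover $f_{[n]}\to g$ in $L_1$, and the last term in (3.4) tends to zero.

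(a) Start with $g_0$ and $n_0=1$. By (3.4) and (3.5), we can successively choose $n_r>n_{r-1}$ and a comb $g_r$ over $g_{r-1}$, with weight $\varepsilon_r\le2^{-r}/n_{r-1}$, such that
$$\int g_r\psi(g_r)\le\int g_{r-1}\psi(g_{r-1})+2^{-r}$$
and
$$E_{g_r}E\big(\|q-g_{r-1}^{(1)}\|_1\mid X_1,\dots,X_{n_r}\big)\le2^{-r}.$$
The $g_r$ converge in $L_1$ and almost everywhere to a density $f$, and $\|f-g_r\|_1\le2^{1-r}/n_r$. Every step multiplies by a function of $x_1$, so $f=f^{(1)}g_0$. Also $f\ge\min g_0\prod_r(1-\varepsilon_r)>0$, and Fatou's lemma gives $\int f\psi(f)<\infty$.

The laws of $n_r$ observations under $f$ and under $g_r$ differ by at most $2^{-r}$ in total variation. In addition, $\|f^{(1)}-g_{r-1}^{(1)}\|_1\le2^{2-r}$. Therefore
$$E_fE\big(\|q-f^{(1)}\|_1\mid X_1,\dots,X_{n_r}\big)=O(2^{-r}).$$
Summing over $r$ gives almost sure convergence.

(b) For each $n$ and $j$, the map
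$$f\mapsto\mathcal L_{n,j}(f)=E_fE\big(\|q-f^{(j)}\|_1\mid\mathbf x\big)$$
is continuous in $L_1$. So the set $\bigcup_{n\ge r}\{\mathcal L_{n,j}<2^{-r}\}$ is open. By (3.5), with $\psi=0$ and the coordinates relabeled, its closure contains every step density. It is therefore dense.

By Baire's theorem, the intersection of these sets over $r$ and $j$ is a dense $G_\delta$. On it, summability again gives the stated convergence. Weak consistency at a point of this set would force $f=f^{(1)}=f^{(2)}$, which holds only for the uniform density. ∎

Ma's theorem also allows the pseudo-counts to depend on the direction. Our last example combines a polynomial rate with an exponential one. Either rate alone gives consistency throughout $L\sqrt{\log L}$, by Theorem 1, but the combination does not.

**Theorem 3 (Sharpness of finite entropy).** *Let $d=2$, $T=1$, $\alpha_1(k,1)=(k+1)^2$ and $\alpha_2(k,1)=4^k$, and assume (C1). The posterior is weakly consistent whenever $\int f\log^+f<\infty$.*

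*Let $U=\{x_2<1/2\}$. For every $\psi(t)=o(\log t)$, there are a density $f$ with $\int f\psi(f)<\infty$ and $P(U)=3/4$, and sample sizes $n_r\to\infty$, such that*
$$E\big(Q(U)\mid X_1,\dots,X_{n_r}\big)\to1/2\quad\text{almost surely}.$$

**Proof.** The first claim follows from a standard argument; compare [9]. Finite entropy gives $\int f\log(f/f_K)\to0$ as $K\to\infty$. With positive prior probability the process stops exactly on the $K$-grid, and the cell masses then have full support in the simplex. So $\{q:\int f\log(f/q)<\eta\}$ has positive prior mass for every $\eta>0$. By Schwartz's theorem [12], this implies weak consistency.

For the second claim, fix a step density $g$, choose $m$ satisfying (3.1), and put
$$\varepsilon=(m\psi_m)^{-1/2},\qquad w=\lfloor\log_2(\varepsilon^{-3/2}m^{-1/2})\rfloor,\qquad k=k_n-w.$$
Since $1\le\psi_m=o(m)$, we have $\varepsilon\psi_m\to0$, $\varepsilon m\to\infty$ and $w\to\infty$, with $w\le m$ eventually. Also $\theta\asymp(\varepsilon m)^{-1/2}$, so (3.2) holds. Draw the data from this comb, work on the events of Lemmas 3 and 7, and condition on a near-optimal tree.

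Prune the tree by keeping only the divisions of slabs in the first direction at levels less than $k$. The resulting partition contains every level-$k$ slab that is a node. These slabs have volume $1-o(1)$, hence true and empirical mass $1-o(1)$. By Lemma 4(a), their expected $Q$-mass is also $1-o(1)$.

Now condition on all states and directions. Up to a $Q$-null set, each such slab is a disjoint union of regions $B$ of two kinds.

- The process stops on $B$ before $x_2$ is ever divided. Then $Q(U\mid B)=1/2$.
- The coordinate $x_2$ is divided for the first time on $B$. Then $Q(U\mid B)=Y_B$, which is independent of $Q(B)$ and satisfies $|EY_B-1/2|\le n4^{-k}$.

We have $n4^{-k}\to0$, because $n\le2^{k_n}(k_n+1)^2$ and $k\sim k_n$. With Lemma 2, it follows that $|E(Q(U)\mid\mathbf x)-1/2|\to0$ in mean under these combs.

Repeat the construction in the proof of Theorem 2(a) with this bounded statistic in place of the posterior $L_1$ loss, starting from $g_0=\frac12+1_U$. Combs preserve the mass of $U$, so the limit has $P(U)=3/4$. The same total variation bound and summation give the almost sure convergence. ∎

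## 4. Concluding remarks

Randomized partitioning and growing pseudo-counts can interact badly. Fine structure in one coordinate can use up every level at which the data outweigh the prior, leaving none for the other coordinates. Under (C1) and (C2), for balanced processes with $b=1$ and $d\ge2$, the condition $\int f\sqrt{\log^+f}<\infty$ rules this out, and no integrability condition of smaller order does.

The failures we construct occur along sequences of sample sizes, and we make no claim about how often they appear in moderate samples. All our results concern untruncated processes with fixed hyperparameters. The empirical Bayes choice in [10] creates a further link between fine and coarse scales, which we have not analyzed.
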